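# Should the Base Algorithm See the Greedy Data? Exact Regret Exponents for Infrequent Exploration on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

The INFEX framework of Lee and Oh calls a base bandit algorithm on a sparse schedule and acts greedily at all other steps. We ask whether the base algorithm should be shown the observations from the greedy steps. On the unit ball, showing them makes the growth rate of the regret polynomially worse. Suppose LinUCB or LinTS is called $\lfloor t^r\rfloor$ times in the first $t$ steps, where $0<r<1$. The regret exponent is $\max\{1-\frac{3r}2,\frac{4-r}6\}$ if the base algorithm sees only its own data, and $\max\{1-r,\frac{3-r}4\}$ if it sees everything. Both improve on the exponent $1-\frac r2$ given by existing eigenvalue bounds, because greedy steps amplify exploration. The upper bounds hold for every nonzero parameter. Under Gaussian noise, the exponents are exact for almost every parameter. The lower bounds follow from a tight trade-off between the frequency of exploration, its cost, and the total regret, which covers every horizon-free base algorithm and every adaptive schedule.

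## 1 Introduction

Standard linear bandit algorithms may explore at any step. Lee and Oh (2025) showed that this is unnecessary when there are finitely many arms. Their framework, INFEX, calls a base algorithm at $f(t)$ of the first $t$ steps and is otherwise greedy with respect to the ridge estimator. They prove polylogarithmic regret whenever $f(t)=\omega(\log t)$.

The framework involves a design choice. Its analysis treats the base algorithm as running independently, on its own observations. An implementation could just as easily hand it the full design matrix, which the greedy steps maintain anyway. The second option seems preferable, since the additional data are free and come from the correct model.

We study this choice on the unit ball, the simplest arm set without a minimum gap, and ask three questions:

1. Should the base algorithm see the greedy data?
2. Do greedy steps only use the information gathered by exploration, or do they add to it?
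3. What is the best regret for a given frequency and cost of exploration?

Our contributions are as follows.

- We determine the regret exponent of INFEX with LinUCB and with LinTS, under both designs and in every dimension $d\ge2$. Withholding the greedy data gives a strictly smaller exponent for every $r\in(0,1)$ (Theorem 1).
- We identify the mechanism. On their own, $n$ exploratory steps of size $\kappa$ supply information of order $n\kappa^2$ in the least explored direction. Greedy steps raise this to $\min\{n^2\kappa^2,(n\kappa^2T)^{1/3},\sqrt T\}$, up to logarithms (Proposition 1). A base algorithm that sees this gain reduces $\kappa$, which weakens the amplification.
- We prove a lower bound for arbitrary base algorithms and adaptive schedules (Theorem 2), and show that it is attained (Theorem 3).

### 1.1 Related Work

**Infrequent exploration.** The closest work is Lee and Oh (2025), whose upper bound requires a positive minimum gap and whose lower bound concerns predetermined schedules. Jin et al. (2023) mix Thompson sampling with greedy steps in multi-armed bandits.

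**Curved arm sets.** Banerjee et al. (2023) show that $\sqrt n$ regret forces the smallest eigenvalue of the expected design matrix to be of order at least $\sqrt n$. Abeille et al. (2025), Güçlü et al. (2026) and Ben Yahmed et al. (2026) explain how randomized and optimistic algorithms generate such growth. Applied to $n=T^r$ exploratory steps, this growth gives INFEX a regret bound of $\tilde O(T^{1-r/2})$. The LinUCB inequality in our Lemma 2 is taken from Ben Yahmed et al., and part (a) of that lemma is a coarse version of these results.

**Forced exploration.** Rusmevichientong and Tsitsiklis (2010) obtain $\sqrt T$ regret on the ball with order $\sqrt T$ forced steps. Analyses of this kind credit information only to the forced steps or perturbations. An exploration cost of $T^c$ then gives regret $\tilde O(T^c+T^{1-c})$, as in Walton and Zhang (2020) for pricing. On the ball, Theorem 3 improves this exponent for every $0<c<1/2$.

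**Greedy policies.** Greedy least squares can stop learning (Lai and Robbins, 1982; Keskin and Zeevi, 2018; Slivkins et al., 2025). Our lower bound measures how much exploration such a stall can withstand. It treats least squares as a posterior mean in order to prove a statement for almost every parameter, a device due to Sternby (1977) and Kumar (1990).

## 2 Problem Setting

The arm set is the Euclidean unit ball $\mathbb B^d$, with $d\ge2$. At step $t$ the agent chooses $X_t\in\mathbb B^d$ and observes $Y_t=X_t^\top\theta^*+\eta_t$, where $\theta^*\ne0$ is unknown. Let $\mathcal F_t$ contain the observations and the agent's internal randomness through step $t$. Let $\mathcal G_t$ contain the same information just before $Y_t$ is revealed.

Given $\mathcal G_t$, the noise is centered and $\sigma$-subGaussian. It is also non-degenerate: for some $\sigma_0,p_0>0$,
$$\mathbb P(\eta_t\ge\sigma_0\mid\mathcal G_t)\ge p_0,\qquad \mathbb P(\eta_t\le-\sigma_0\mid\mathcal G_t)\ge p_0 .$$
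This covers i.i.d. Gaussian noise, and $\pm1$ rewards when $\|\theta^*\|<1$.

The optimal arm is $x^*=\theta^*/\|\theta^*\|$. Put $\mathrm{reg}_t=(x^*-X_t)^\top\theta^*$ and $\mathcal R(T)=\sum_{t\le T}\mathrm{reg}_t$. We interpret $0/\|0\|$ as a fixed unit vector, and use the elementary inequalities
$$\mathrm{reg}_t\ge\frac{\|\theta^*\|}2\|X_t-x^*\|^2,\qquad \Big\|\frac u{\|u\|}-x^*\Big\|\le\frac{2\|u-\theta^*\|}{\|\theta^*\|}.\tag{1}$$
The first is an equality when $\|X_t\|=1$. All policies are horizon-free, and we study the growth of $\mathcal R(T)$ on a fixed instance.

## 3 Algorithmic Framework: Private and Shared INFEX

Let $V_t=I+\sum_{s\le t}X_sX_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s$. The greedy arm is $g_t=\hat\theta_{t-1}/\|\hat\theta_{t-1}\|$. Given a schedule $\mathcal T_e\subset\mathbb N$, INFEX calls the base algorithm when $t\in\mathcal T_e$ and plays $g_t$ otherwise.

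The base algorithm uses a design matrix $W_t$ and a ridge estimator $\hat\vartheta_t$, formed in one of two ways.

- **Private mode:** they are computed from the exploratory steps only.
- **Shared mode:** $W_t=V_t$ and $\hat\vartheta_t=\hat\theta_t$.

The greedy steps use all the data in both modes.

LinUCB (Abbasi-Yadkori et al., 2011) and LinTS (Abeille and Lazaric, 2017) both play $X_t=\tilde\theta_t/\|\tilde\theta_t\|$ on the ball. For LinUCB, $\tilde\theta_t$ has maximal norm in $\{\theta:\|\theta-\hat\vartheta_{t-1}\|_{W_{t-1}}\le\beta_t\}$. For LinTS, $\tilde\theta_t=\hat\vartheta_{t-1}+\beta_tW_{t-1}^{-1/2}Z_t$ with a fresh $Z_t\sim\mathcal N(0,I)$.

The radius $\beta_t$ may be any $\mathcal F_{t-1}$-measurable number in $[1/C,\,C\log^C(t+2)]$, for a constant $C$. This includes constant radii and the usual anytime confidence radii.

## 4 Theoretical Analysis

### 4.1 Notations and Definitions

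Let $f(T)=|\mathcal T_e\cap[1,T]|$. The *cost* of exploration is $\mathcal R^E(T)=\sum_{t\in\mathcal T_e,\,t\le T}\mathrm{reg}_t$. The *exponent* of a nonnegative sequence $F$ is
$$\operatorname{ex}(F)=\limsup_{T\to\infty}\frac{\log(1+F(T))}{\log T}.$$

Write $\lambda_t=\lambda_{\min}(V_t)$ and $\mu_t=\lambda_{\min}(W_t)\le\lambda_t$. Let $\Pi_t(M)$ project onto the eigenvectors of $V_t$ with eigenvalue at most $M$. Put $w_t=\|X_t\|_{V_{t-1}^{-1}}^2$ and $\xi_t=Y_t-X_t^\top\hat\theta_{t-1}$, so that $\hat\theta_t=\hat\theta_{t-1}+\xi_tV_t^{-1}X_t$. We call $T$ *regular* if $\lambda_t\ge\lambda_T\,t/T$ for all $t\le T$.

Let $L=\log T$. We write $A\lesssim B$ if $A\le CL^CB$ for a deterministic constant $C$, which may depend on the instance and on fixed parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(T^{-m})$ for every $m$. A regret bound that holds w.o.p. also holds in expectation, and almost surely for all large $T$. When $f(t)=\lfloor t^r\rfloor$, we put $n=T^r$.

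### 4.2 Main Results

**Theorem 1 (Regret of private and shared INFEX).** *Let the base algorithm be LinUCB or LinTS, and let $f(t)=\lfloor t^r\rfloor$ with $0<r<1$. Define*
$$\rho=\max\Big\{1-\frac{3r}2,\ \frac{4-r}6\Big\}\ \text{ in private mode},\qquad \rho=\max\Big\{1-r,\ \frac{3-r}4\Big\}\ \text{ in shared mode}.$$

*(a) For every $\theta^*\neq0$, $\mathcal R(T)\lesssim T^\rho$ w.o.p.*

*(b) If the noise is i.i.d. Gaussian, then for Lebesgue-almost every $\theta^*$, $\operatorname{ex}(\mathcal R)=\rho$ almost surely.*

**Table 1.** Regret exponents with an allowance of $t^r$ exploratory steps.

| Method | Exponent | At $r=1/2$ | Least $r$ for $\tilde O(T^{2/3})$ |
|---|---|---|---|
| LinUCB or LinTS, bound from known eigenvalue growth | $1-r/2$ | $3/4$ | $2/3$ |
| LinUCB or LinTS, shared (exact) | $\max\{1-r,\frac{3-r}4\}$ | $5/8$ | $1/3$ |
| LinUCB or LinTS, private (exact) | $\max\{1-\frac{3r}2,\frac{4-r}6\}$ | $7/12$ | $2/9$ |
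| Best possible (Theorems 2 and 3) | $\max\{1-2r,\frac{2-r}3,\frac12\}$ | $1/2$ | $1/6$ |

**Discussion of Theorem 1.** The private exponent is strictly smaller than the shared one for every $r\in(0,1)$. In private mode the base algorithm overstates the agent's uncertainty, so it keeps taking steps of size $n^{-1/4}$. These cost only $\sqrt n$ in total, and the greedy steps amplify them. In shared mode the steps shrink to $\lambda_t^{-1/2}$. No polylogarithmic tuning of the radius removes the difference.

The theorem compares growth exponents. It does not assert that private mode is better at every individual horizon.

### 4.3 Necessary Frequency and Cost of Exploration

In the next theorem, the agent may decide from the past both whether to explore and what to play.

**Theorem 2.** *Assume i.i.d. Gaussian noise, and fix any base algorithm and any adaptive schedule. For Lebesgue-almost every $\theta^*$, almost surely, the exponents $r=\operatorname{ex}(f)$ and $c=\operatorname{ex}(\mathcal R^E)$ satisfy*
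$$\operatorname{ex}(\mathcal R)\ge\max\Big\{c,\ 1-r-c,\ \frac{2-c}3\Big\}.$$

**Theorem 3.** *Let $0<c\le r\le1$ and $c\le1/2$. There are a predetermined schedule with $f(t)\le t^r$ and a base algorithm such that, for every $\theta^*\ne0$, almost surely for all large $T$,*
$$\mathcal R^E(T)\lesssim T^c,\qquad\mathcal R(T)\lesssim T^{\max\{1-r-c,\,(2-c)/3\}}.$$

Frequency is therefore a resource separate from cost. When $3r+2c<1$, spreading the same cost over more exploratory steps strictly improves the best exponent. Also, a base algorithm that incurs regret $n^{1/2+o(1)}$ in $n$ calls can give INFEX the exponent $1/2$ only if $\operatorname{ex}(f)=1$.

### 4.4 Sketch of Proof

We begin with a heuristic. Suppose $\lambda_t\approx J$. Let $z$ be the component of $\hat\theta_t$ in the least explored direction, measured in units of $J^{-1/2}$. A greedy step multiplies $z$ by about $1+\xi_t/J$, so a small $z$ decays over about $J^2$ steps.

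An exploratory step of size $\kappa$ adds a centered kick of size $\kappa/\sqrt J$ to $z$. As in Tanaka's formula, kicks raise $\mathbb E|z|$ only when $z$ is near zero. If they are $T/n$ steps apart, each raises it by about $\kappa J^{-1/2}\min\{1,\sqrt{T/n}/J\}$. The eigenvalue starts to grow when these gains sum to one, that is, when
$$n\kappa\approx\sqrt J+J^{3/2}\sqrt{n/T}.$$

Eigenvalues may be close together, so the proofs follow a cluster of them. The first lemma controls how the cluster's eigenspace rotates.

**Lemma 1.** *Let $V\succ0$, $x\in\mathbb R^d$, $w=\|x\|^2_{V^{-1}}$ and $1\le k\le d$. Let $\nu_1\le\dots\le\nu_d$ be the eigenvalues of $V+uxx^\top$. Suppose that $k=d$, or that $\nu_{k+1}\le\Gamma(\nu_{k+1}-\nu_k)$ for all $u\in[0,1]$. Let $P$ and $P'$ project onto the $k$ lowest eigenvectors at $u=0$ and $u=1$. Then:*

*(a) $e^{-\Gamma w}\|Px\|\le\|P'x\|\le\|Px\|$.*

*(b) $\big|\|P'm\|-\|Pm\|\big|\le\Gamma\|Px\|\sqrt w\,\|m\|_{V^{-1}}$ for every vector $m$.*

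*(c) The sum $\nu_1+\dots+\nu_k$ increases by at most $\|Px\|^2$.*

Given $k$ and $J$, let $P_t$ project onto the $k$ lowest eigenvectors of $V_t$, with ties broken measurably. Define
$$y_t=\sqrt JP_t\hat\theta_t,\qquad\tilde y_t=\sqrt JP_t\hat\theta_{t-1},\qquad v_t=\sqrt J\,V_t^{-1}P_tX_t,$$
and put $z_t=\|y_t\|$ and $\tilde z_t=\|\tilde y_t\|$. Both $\tilde y_t$ and $v_t$ are $\mathcal G_t$-measurable, and
$$y_t=\tilde y_t+\xi_tv_t.\tag{2}$$
At a greedy step with $\hat\theta_{t-1}\ne0$ to which Lemma 1 applies,
$$v_t=A_t\tilde y_t\ \text{ with }A_t=V_t^{-1}/\|\hat\theta_{t-1}\|,\qquad e^{-\Gamma w_t}z_{t-1}\le\tilde z_t\le z_{t-1}.\tag{3}$$

For the upper bounds we follow $z_t^p$ with $p$ slightly above one.

**Proposition 1 (Amplification).** *Let $f(t)=\lfloor t^r\rfloor$ with $0<r<1$, and let the base algorithm be arbitrary. Fix $\epsilon>0$ and a positive power $K$ of $L$. The following holds w.o.p. If $T$ is regular and $J=\lambda_T\in[T^\epsilon,\sqrt T]$, then for every $\kappa\in[1/T,1]$, the number $N$ of exploratory steps $t\in(T/K,T]$ with $\|\Pi_{t-1}(KJ)X_t\|\ge\kappa$ satisfies*
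$$N\kappa\lesssim\sqrt J+J^{3/2}\sqrt{n/T}.$$

LinUCB and LinTS supply many such steps.

**Lemma 2.** *In the setting of Theorem 1, fix $j<1/2$. There is a power $K$ of $L$ such that the following hold w.o.p.*

*(a) For exploratory $t\le T$, $\|X_t-x^*\|\lesssim\mu_{t-1}^{-1/2}$. For $1\le t\le T$, $\mu_t\gtrsim\sqrt{f(t)}$. In private mode, also $\mu_t\lesssim\sqrt{f(t)}$.*

*(b) If $T$ is regular and $J=\lambda_T\le T^j$, then $\gtrsim n$ exploratory steps $t\in(T/K,T]$ satisfy $\|\Pi_{t-1}(KJ)X_t\|\gtrsim\mu_T^{-1/2}$.*

For the lower bound, we rescale the rewards so that the noise is $\mathcal N(0,1)$, which leaves the greedy arms unchanged. We then draw $\theta^*\sim\mathcal N(0,I)$ and call this the *Bayesian model*. In this model:

- given $\mathcal F_t$ or $\mathcal G_{t+1}$, the parameter has law $\mathcal N(\hat\theta_t,V_t^{-1})$;
- given $\mathcal G_t$, $\xi_t\sim\mathcal N(0,1+w_t)$;
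- $\chi_t=\|\hat\theta_t-\theta^*\|_{V_t}^2$ has law $\chi^2_d$, so $\chi_t=O(\log t)$ almost surely.

Define
$$\delta_t=\|X_t-g_t\|,\qquad\zeta_t=\mathbb 1\{t\in\mathcal T_e\}\big(\delta_t^2+1/\lambda_{t-1}\big),\qquad H_t=\lambda_t\|\hat\theta_t\|_{V_t^{-1}}.$$
The next three statements hold in the Bayesian model for every base algorithm and adaptive schedule. The first is proved by following a smoothed $z_t^p$ with $p$ slightly below one.

**Proposition 2 (Stalling).** *Let $r>0$, $0<c<j<1/2$, $j>\min\{r+c,(1+c)/3\}$ and $M\ge1$. There are $p_*>0$ and $J_0$ with the following property. Suppose that at step $s$ we have $J:=\lambda_s\ge J_0$, $H_s\le M$ and $1/M\le\|\hat\theta_s\|\le M$. Then, with $T=\lceil J^{1/j}\rceil$,*
$$\mathbb P\Big(\lambda_T\ge3J,\ \ f(T)\le T^r,\ \ \sum_{t\le T}\zeta_t\le T^c\ \Big|\ \mathcal F_s\Big)\le1-p_*.$$

**Lemma 3.** *Let $\omega_t\ge0$ be $\mathcal G_t$-measurable. Almost surely, if $\mathcal R(T)=o(T)$ and $\sum_t\omega_t\mathrm{reg}_t<\infty$, then $\sum_t\omega_t/\lambda_{t-1}<\infty$.*

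**Lemma 4.** *Almost surely, if $\sum_t\delta_t^2/\sqrt t<\infty$, then $\liminf_tH_t<\infty$.*

By Lemma 3, low regret requires $\lambda_t$ to keep growing. By Lemma 4, there are infinitely many opportunities for it to stall. Lévy's zero–one law then gives Theorem 2. Complete proofs are in the appendices.

## 5 Conclusion

On the ball, the greedy steps of INFEX amplify the exploration of the base algorithm. LinUCB and LinTS benefit more from this when they do not see the greedy data. The exponents do not depend on the dimension, but our constants do, and we have not optimized them. The proofs use that the greedy arm is parallel to $\hat\theta_{t-1}$. Whether the same exponents hold on general smooth, strongly convex arm sets remains open.

## Appendix A Proofs of Theorems 1 and 3

Here and in the proof of Lemma 2, $T$ is large. We work on the event that, for all $t\le T$, each of $\|\hat\theta_t-\theta^*\|_{V_t}$, $\|\hat\vartheta_t-\theta^*\|_{W_t}$, $|\eta_t|$ and $\|Z_t\|$ is at most $L$. This event holds w.o.p. by Lemma 5 and subGaussian tails. On it, (1) and Cauchy–Schwarz give
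$$\|g_t-x^*\|\lesssim\lambda_{t-1}^{-1/2},\qquad|\xi_t-\eta_t|\le L\sqrt{w_t}.\tag{4}$$
Let $\bar g_t$ be the mean of the arms played at the greedy steps in $(t/2,t]$. For large $t$ there are at least $t/4$ such steps, so Lemma 7 and (4) give
$$\|\bar g_t\|_{V_t^{-1}}\le2/\sqrt t,\qquad\|\bar g_t-x^*\|\lesssim\lambda_{\lfloor t/2\rfloor}^{-1/2}.\tag{5}$$

### A.1 Proof of Theorem 1

Let $j=1-\rho<1/2$. We first show that $\lambda_T\gtrsim T^j$ w.o.p.

**Regular horizons.** Suppose $T$ is regular and $J=\lambda_T\le T^j$. Lemma 2(a) gives $J\ge\mu_T\ge T^{r/4}$. Lemma 2(b) and Proposition 1 then give
$$n\,\mu_T^{-1/2}\lesssim\sqrt J+J^{3/2}\sqrt{n/T}.$$
In private mode $\mu_T\lesssim\sqrt n$, so $J\gtrsim\min\{n^{3/2},n^{1/6}T^{1/3}\}=T^j$. In shared mode $\mu_T=J$, so $J\gtrsim\min\{n,(nT)^{1/4}\}=T^j$.

**All horizons.** By a union bound, this conclusion holds w.o.p. at every regular horizon in $[\sqrt T,T]$. We may assume $\lambda_T\le\sqrt T$. Let $T'$ minimize $\lambda_t/t$ over $1\le t\le T$. Then $T'$ is regular, and $1/T'\le\lambda_{T'}/T'\le T^{-1/2}$. Hence
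$$\lambda_T\ge T\lambda_{T'}/T'\gtrsim T\,(T')^{j-1}\ge T^j.$$

**Part (a).** The first $\lceil\sqrt T\rceil$ steps cost $O(\sqrt T)$. By (1) and (4), every later greedy step costs $\lesssim1/\lambda_{t-1}\lesssim t^{-j}$. By Lemma 2(a), the same holds for exploratory steps in shared mode. In private mode the exploratory steps cost $\lesssim\sum_{i\le n}i^{-1/2}\lesssim\sqrt n$ in total. Summing gives $\mathcal R(T)\lesssim T^{1-j}$.

**Part (b).** By Borel–Cantelli, these bounds hold almost surely for all large times. Thus $\operatorname{ex}(\mathcal R)\le\rho$. We apply Theorem 2 with $c=\operatorname{ex}(\mathcal R^E)$.

In private mode $c\le r/2$, so $\operatorname{ex}(\mathcal R)\ge\max\{1-3r/2,(4-r)/6\}$.

In shared mode $c\le r-j=\max\{0,(3r-1)/4\}$. If $r\le1/3$, then $\operatorname{ex}(\mathcal R)\ge1-r=\rho$. If $r>1/3$, then $\operatorname{ex}(\mathcal R)\ge(2-c)/3\ge(3-r)/4=\rho$. ∎

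### A.2 Proof of Proposition 1

Round $J$ and $\kappa$ down to powers of two, and double $K$. This can only increase $N$. By a union bound over $O(L^2)$ values, we may treat $J$ and $\kappa$ as deterministic and work on the event that $\lambda_t\ge Jt/T$ for all $t\le T$. Each use of Lemma 6 below is made for all $k\le d$ and all time intervals at once, so it covers the random choices made next.

Put $t_0=\lfloor T/K\rfloor$. For $t_0\le t\le T$ we have $\lambda_t\ge J/(2K)\ge T^{\epsilon/2}$, and hence $\|\theta^*\|/2\le\|\hat\theta_t\|\le2\|\theta^*\|$. For $t>t_0$ we have $w_t\le T^{-\epsilon/2}$, and hence $|\xi_t-\eta_t|\le\sigma_0/2$. By (5) and $J\le\sqrt T$,
$$\|\hat\theta_t\|_{V_t^{-1}}\le\|\theta^*\|\,\|\bar g_t\|_{V_t^{-1}}+\frac{\big\|\hat\theta_t-\|\theta^*\|\bar g_t\big\|}{\sqrt{\lambda_t}}\lesssim\frac1J\qquad(t_0\le t\le T).\tag{6}$$

**Step 1: Windows.** By Lemma 5, we can split $(t_0,T]$ into at most $8dL+1$ windows, on each of which $\sum w_t\le1/2$. It suffices to bound the count in one window $(s,s']$. Since $V_s\preceq V_{s'}$ and $\det V_{s'}\le e^{1/2}\det V_s$, we have $V_{s'}\preceq2V_s$.

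One of the intervals $(4^iKJ,4^{i+1}KJ]$, $0\le i\le d$, contains no eigenvalue of $V_s$. Let $k$ be the number of eigenvalues below it. If $k=0$, no step of the window is counted. Otherwise, throughout the window:

- Lemma 1 applies with $\Gamma=2$;
- $P_t\succeq\Pi_t(KJ)$;
- the $k$ lowest eigenvalues lie in $[J/(2K),\,2\cdot4^dKJ]$.

In particular $\|P_{t-1}X_t\|\lesssim\sqrt{Jw_t}$. Lemma 1 and (6) now give
$$z_t\lesssim1,\qquad|\tilde z_t-z_{t-1}|\lesssim w_t,\qquad\frac{\|P_{t-1}X_t\|}{\sqrt J}\lesssim\|v_t\|\lesssim\sqrt{w_t}.\tag{7}$$

**Step 2: The total convexity gain is small.** Let $p=1+1/L$ and
$$D_t=\|\xi_tv_t\|^2\big(\tilde z_t+\|\xi_tv_t\|\big)^{p-2},$$
with $D_t=0$ if $\xi_tv_t=0$. The function $\|y\|^p$ is $C^1$ and convex. Away from zero its Hessian is at least $p(p-1)\|y\|^{p-2}I$. Taylor's formula and (2) give
$$z_t^p\ge\tilde z_t^p+a_t\xi_t+\frac{D_t}{2L},\qquad a_t=p\,\tilde z_t^{\,p-2}\,\tilde y_t^\top v_t,$$
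where $a_t=0$ if $\tilde y_t=0$.

By (7), $|a_t|\lesssim\sqrt{w_t}$. So, summing over the window, Lemma 6(a) gives $|\sum a_t\eta_t|\lesssim1$, and (4) gives $\sum|a_t||\xi_t-\eta_t|\lesssim1$. Also $\sum|\tilde z_t^p-z_{t-1}^p|\lesssim1$ by (7). Telescoping yields
$$\sum_{s<t\le s'}D_t\lesssim1.\tag{8}$$

**Step 3: Kicks persist.** Let $h=\lfloor\min\{T/n,J^2\}/(K^2L^3)\rfloor$, which is at least a positive power of $T$. The exploratory step following $t\in\mathcal T_e$ is at least $(t-1)^{1-r}-1$ steps later. So every exploratory step $t$ of the window, except possibly the last, is followed by $h$ greedy steps within the window.

Suppose $z_t>0$, and let $u$ be one of these greedy steps. By (2) and (3),
$$z_u\ge\tilde z_u(1+\alpha_u\xi_u),\qquad\alpha_u=\tilde y_u^\top A_u\tilde y_u/\tilde z_u^2\in[0,CK/J],$$
where we set $\alpha_u=0$ whenever it is undefined. Over any initial segment of the $h$ steps, Lemma 6(a), (4) and Cauchy–Schwarz give
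$$\Big|\sum\alpha_u\xi_u\Big|\le\frac{CKL\sqrt h}J=o(1),\qquad\sum\alpha_u^2\xi_u^2\le\frac{CK^2L^2h}{J^2}=o(1).$$
We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\prod e^{-2w_u}\ge e^{-1}$. Therefore $\tilde z_u\ge z_t/3$ at all $h$ steps.

By Lemma 6(b), $\gtrsim h$ of these steps have $\eta_u\ge\sigma_0$. At each of those, $\tilde z_u/J\lesssim\|\xi_uv_u\|\le\tilde z_u$. Hence
$$\sum_{u=t+1}^{t+h}D_u\gtrsim\frac{hz_t^p}{J^2}.\tag{9}$$

**Step 4: Counting.** Call a counted step $t$ *good* if $\eta_t\operatorname{sgn}(\tilde y_t^\top v_t)\ge\sigma_0$, where $\operatorname{sgn}0=1$. If the window has $N'$ counted steps, Lemma 6(b) shows that at least $p_0N'/2-L^2$ of them are good.

At a good step, $\xi_t\tilde y_t^\top v_t\ge0$, and (7) gives $\|\xi_tv_t\|\gtrsim\kappa/\sqrt J$. Therefore
$$z_t\ge\frac{\tilde z_t+\|\xi_tv_t\|}{\sqrt2}\ge T^{-2},\qquad D_t\gtrsim\frac{\kappa^2z_t^{p-2}}J.$$
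Note that $z_t^{p-1}\ge e^{-2}$. By (9) and the AM–GM inequality, every good step except possibly the last satisfies
$$\sum_{u=t}^{t+h}D_u\gtrsim z_t^{p-1}\Big(\frac{\kappa^2}{Jz_t}+\frac{hz_t}{J^2}\Big)\gtrsim\frac{\kappa\sqrt h}{J^{3/2}}.$$
These blocks are disjoint, so (8) gives $N'\lesssim1+J^{3/2}/(\kappa\sqrt h)$. Substituting $h$ completes the proof. ∎

### A.3 Proof of Theorem 3

Let $j=\min\{r+c,(1+c)/3\}\le1/2$. Replacing $r$ by $\min\{r,c+1/3\}$ leaves $j$ unchanged, and ensures $c\le r<1$ and $r-j\le c$. Use $f(t)=\lfloor t^r\rfloor$, and at exploratory steps play
$$X_t=\frac{g_t+\kappa_tZ_t}{\|g_t+\kappa_tZ_t\|},\qquad\kappa_t=t^{(c-r)/2},\quad Z_t\sim\mathcal N(0,I).$$

Let $e_t$ be a lowest unit eigenvector of $V_{t-1}$. Given $\mathcal F_{t-1}$, we have $|e_t^\top(g_t+\kappa_tZ_t)|\ge\kappa_t/2$ with probability at least $1/2$. By Lemma 6(b), $\gtrsim n$ exploratory steps in $(T/2,T]$ have $|e_t^\top X_t|\gtrsim\kappa_T$.

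Put $J=\lambda_T$. These steps satisfy $\|\Pi_{t-1}(J)X_t\|\gtrsim\kappa_T$ and $w_t\gtrsim\kappa_T^2/J$. By Lemma 5, the second bound implies $J\gtrsim n\kappa_T^2=T^c$. If $T$ is regular and $J\le\sqrt T$, Proposition 1 gives
$$J\gtrsim\min\{n^2\kappa_T^2,(n\kappa_T^2T)^{1/3}\}=T^j.$$
As in A.1, the bound $\lambda_T\gtrsim T^j$ extends to all horizons.

Almost surely for large $t$, a greedy step therefore costs $\lesssim t^{-j}$, and an exploratory step costs $\lesssim\kappa_t^2+t^{-j}$. Summing gives $\mathcal R^E(T)\lesssim T^c$ and $\mathcal R(T)\lesssim T^{1-j}$. ∎

## Appendix B Proof of Theorem 2

### B.1 Proof of Theorem 2

By Fubini's theorem, it suffices to prove the inequality almost surely in the Bayesian model. We always have $\operatorname{ex}(\mathcal R^E)\le\min\{\operatorname{ex}(\mathcal R),\operatorname{ex}(f)\}$. So the inequality can fail only if $\operatorname{ex}(\mathcal R^E)<1/2$. If it fails, there are rationals $r>\operatorname{ex}(f)$, $c\in(\operatorname{ex}(\mathcal R^E),1/2)$ and $j$ with
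$$c<\min\{r+c,(1+c)/3\}<j<\min\{1/2,\,1-\operatorname{ex}(\mathcal R)\}.$$
In particular, $\mathcal R(T)=o(T)$.

Take a rational $j'\in(j,1-\operatorname{ex}(\mathcal R))$. Lemma 3 with $\omega_t=t^{j'-1}$ shows that $T^{j'}/\lambda_T$ is bounded.

Take a rational $c'\in(\operatorname{ex}(\mathcal R^E),c)$. Lemma 3 with $\omega_t=t^{-c'}\mathbb 1\{t\in\mathcal T_e\}$ shows that $\sum_{t\in\mathcal T_e,\,t\le T}1/\lambda_{t-1}=O(T^{c'})$. Moreover, (1) gives
$$\delta_t^2\le\frac{4\,\mathrm{reg}_t}{\|\theta^*\|}+\frac{8\chi_{t-1}}{\|\theta^*\|^2\lambda_{t-1}}.$$
Up to a null set, the failure event is therefore covered by countably many events of the form
$$B=\Big\{\forall T\ge T_0:\ \lambda_T\ge3T^j,\ \ f(T)\le T^r,\ \ \sum_{t\le T}\zeta_t\le T^c\Big\}\in\mathcal F_\infty.$$

Almost surely on $B$, we have $\lambda_t\to\infty$, $\hat\theta_t\to\theta^*\ne0$ and $\sum\delta_t^2/\sqrt t<\infty$. By Lemma 4, for some integer $M$ the hypotheses of Proposition 2 hold at infinitely many $s$. At all large such $s$, that proposition gives $\mathbb P(B\mid\mathcal F_s)\le1-p_*$. But Lévy's zero–one law gives $\mathbb P(B\mid\mathcal F_s)\to1$ almost surely on $B$. Hence $\mathbb P(B)=0$. ∎

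### B.2 Proof of Proposition 2

We condition on $\mathcal F_s$. The positive constants $C,c_0,c_1$ depend only on $d,r,c,j,M$, and $o(1)$ refers to $J\to\infty$. Put $\ell=\log J$.

We may assume that $T>s$ and that neither of the budgets $T^r$ and $T^c$ is exceeded at time $s$, since otherwise the event is empty. Replacing each exploratory step that would exceed a budget by a greedy step can only enlarge the event. We may therefore assume that both budgets hold surely.

**Step 1: Parameters.** We choose a constant $p\in(1/2,1)$ and a number $a=a(J)\in(0,1]$ such that
$$\mathsf{Err}=\frac{Ta^p}{J^2}+\min\Big\{T^{r(1-p/2)}\Big(\frac{T^c}J\Big)^{p/2},\ a^{p-2}\,\frac{T^c}J\Big\}$$
is at most a negative power of $J$.

- If $j>r+c$, take $a=1/T$. As $p\uparrow1$, the exponent of $T$ in the first term tends to $-2j$. In the first entry of the minimum it tends to $(r+c-j)/2<0$.
- Otherwise $j>(1+c)/3$, and we take $a^2=JT^{c-1}$. The first term then equals the second entry of the minimum. Its exponent tends to $(1+c-3j)/2<0$.

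Let $\phi(z)=(z^2+a^2)^{p/2}$, $\epsilon_0=(1-p)/8$ and $\gamma=\epsilon_0/(3d)$.

Split $(J,(1+\epsilon_0)J]$ into $d$ equal intervals. One of them, $(J',J'+3\gamma J]$, contains no eigenvalue of $V_s$. Let $k\ge1$ be the number of eigenvalues at most $J'$, and use the notation of (2). Since $H_s\le M$, we have $z_s\le2M$ and $\phi(z_s)\le3M$.

Put $Q_t=J^{-1}\sum_{s<u\le t}\|P_{u-1}X_u\|^2$, and let $Q_t^G$ be the part contributed by greedy steps. Let $\tau$ be the minimum of $T$ and the first $t\ge s$ at which one of the following occurs:
$$\text{(i) }Q_t>\gamma,\qquad\text{(ii) }\phi(z_t)>4M,\qquad\text{(iii) }\|\hat\theta_t-\hat\theta_s\|>\ell/\sqrt J.$$

Fix $s<t\le\tau$. By induction using Lemma 1(c), during update $t$ the $k$ lowest eigenvalues lie in $[J,J'+\gamma J+1]\subset[J,J'+2\gamma J]$. The others exceed $J'+3\gamma J$. So Lemma 1 applies with $\Gamma=2/\gamma$. We also have
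$$z_{t-1}\le C,\qquad\frac1{2M}\le\|\hat\theta_{t-1}\|\le2M,\qquad\|\hat\theta_{t-1}\|_{V_{t-1}^{-1}}\le\frac{2\ell}J.\tag{10}$$
Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal G_t]$.

**Step 2: Exploratory steps.** Here $\zeta_t\ge\delta_t^2+1/(2J)$. Comparing $X_t$ with $g_t$ and using (10),
$$\|P_{t-1}X_t\|\le\frac C{\sqrt J}+\delta_t\le C\sqrt{\zeta_t},\qquad\sqrt{w_t}\le\frac{C\ell}J+\frac{\delta_t}{\sqrt J}\le C\ell\sqrt{\zeta_t/J}.$$
In particular, exploratory steps contribute at most $CT^c/J\le\gamma/2$ to $Q_\tau$.

Lemma 1 gives $|\tilde z_t-z_{t-1}|\le C\ell^2\zeta_t/J$ and $\|v_t\|^2\le C\zeta_t/J$. By (2), $\mathbb E_tz_t^2\le z_{t-1}^2+x_t$ with $x_t=C\ell^2\zeta_t/J$. Concavity of $x\mapsto x^{p/2}$ then yields
$$\mathbb E_t\phi(z_t)\le\phi(z_{t-1})+\min\{x_t^{p/2},\,a^{p-2}x_t\}.\tag{11}$$
By the two budgets and Hölder's inequality, these errors sum to at most $C\ell^2\,\mathsf{Err}=o(1)$.

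**Step 3: Greedy steps.** Let $\Delta=\phi(z_t)-\phi(\tilde z_t)$, with negative part $\Delta^-$. We claim that
$$\mathbb E_t\Delta\le\frac{Ca^p}{J^2},\qquad\mathbb E_t(\Delta^-)^2\ge c_1(Q_t-Q_{t-1})-\frac{Ca^p}{J^2}.\tag{12}$$
By (3) and (10), $Q_t-Q_{t-1}\le C\tilde z_t^2/J^2$. The claim is trivial if $\tilde z_t=0$. Otherwise put
$$e=\tilde y_t/\tilde z_t,\qquad\alpha_1=e^\top A_te,\qquad\alpha_2=\|A_te\|^2,\qquad b=\frac{\tilde z_t^2}{\tilde z_t^2+a^2}.$$
The cluster lies in $[J,(1+\epsilon_0)J]$, so $c_0/J\le\alpha_1\le C/J$ and $\alpha_2\le(1+3\epsilon_0)\alpha_1^2$. With $D=2\alpha_1\xi_t+\alpha_2\xi_t^2\ge-1$, equations (2) and (3) give
$$\Delta=\phi(\tilde z_t)\big[(1+bD)^{p/2}-1\big].$$

The fourth derivative of $(1+x)^{p/2}$ is negative. Hence, for $x\ge-1$,
$$(1+x)^{p/2}\le1+\tfrac p2x-\tfrac{p(2-p)}8x^2+|x|^3.$$
We have $\mathbb E_tD=(1+w_t)\alpha_2$, $\mathbb E_tD^2\ge4(1+w_t)\alpha_1^2$ and $\mathbb E_t|D|^3\le C/J^3$. Since $2-p=1+8\epsilon_0$,
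$$\mathbb E_t\Delta\le\phi(\tilde z_t)\,b\Big\{\tfrac p2(1+w_t)\alpha_1^2\big[1+3\epsilon_0-(1+8\epsilon_0)b\big]+\frac C{J^3}\Big\}.$$
If $b\ge1-\epsilon_0$, the square bracket is at most $-3\epsilon_0$, so $\mathbb E_t\Delta\le0$ for large $J$. If $b<1-\epsilon_0$, then $\phi(\tilde z_t)\le Ca^p$. This proves the first part of (12).

For the second part, concavity gives $\Delta\le\frac p2\phi(\tilde z_t)bD$. Also $D\le-\alpha_1$ when $\xi_t\in[-2,-1]$ and $J$ is large. Hence $\mathbb E_t(\Delta^-)^2\ge\phi(\tilde z_t)^2b^2/(CJ^2)$. If $\tilde z_t\ge a$, this is at least $\tilde z_t^2/(CJ^2)$, because $\tilde z_t\le C$. If $\tilde z_t<a$, then $Q_t-Q_{t-1}\le Ca^p/J^2$. In both cases (12) follows.

**Step 4: An exponential potential.** Let $\Lambda=32M/(c_1\gamma)$ and
$$F_t=\exp\Big(-\Lambda\phi(z_t)-\frac{c_1\Lambda^2}4Q_t^G\Big)\in(0,1].$$
At a greedy step, put $x=c_1\Lambda^2(Q_t-Q_{t-1})/4$, which lies in $[0,1]$ for large $J$. Using $\tilde z_t\le z_{t-1}$, the inequality $e^{-y}\ge1-y+\frac12(y^-)^2$, and (12),
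$$\mathbb E_tF_t\ge F_{t-1}\,e^{-x}(1+2x)-\frac{Ca^p}{J^2}\ge F_{t-1}-\frac{Ca^p}{J^2}.$$
At an exploratory step, Jensen's inequality shows that $F_{t-1}-\mathbb E_tF_t$ is at most $\Lambda$ times the error in (11). Summing up to $\tau$ gives $\mathbb EF_\tau\ge e^{-3M\Lambda}-o(1)$.

If (i) occurs at $\tau$, then $Q_\tau^G>\gamma/2$. So either of (i) and (ii) forces $F_\tau\le e^{-4M\Lambda}$.

The martingale $\hat\theta_t$ satisfies $\mathbb E\|\hat\theta_t-\hat\theta_s\|^2\le\operatorname{tr}V_s^{-1}\le d/J$. By Doob's inequality, (iii) has probability at most $d/\ell^2$.

Thus none of the three occurs with probability at least $e^{-3M\Lambda}-e^{-4M\Lambda}-o(1)$. In that case $\tau=T$ and $\lambda_T\le2J$. ∎

## Appendix C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

The case $k=d$ is immediate. Otherwise the projector $P(u)$ is smooth in $u$. In an eigenbasis of $V+uxx^\top$, the first-order perturbation formula (Kato, 1966, Chapter II) reads
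$$\frac d{du}\|P(u)m\|^2=-2\sum_{i\le k<l}\frac{x_ix_lm_im_l}{\nu_l-\nu_i}.$$
The gap assumption gives $0<1/(\nu_l-\nu_i)\le\Gamma/\nu_l$.

For $m=x$, the derivative therefore lies in $[-2\Gamma w\|P(u)x\|^2,\,0]$, which proves (a).

For general $m$, Cauchy–Schwarz and $\|P(u)x\|\le\|Px\|$ bound its absolute value by $2\Gamma\|P(u)m\|\,\|Px\|\sqrt w\,\|m\|_{V^{-1}}$. Integrating proves (b).

Finally, $\frac d{du}(\nu_1+\dots+\nu_k)=\|P(u)x\|^2\le\|Px\|^2$, which proves (c). ∎

### C.2 Proof of Lemma 2

**Part (a).** Both algorithms have $\|\tilde\theta_t-\theta^*\|_{W_{t-1}}\lesssim1$. Hence $\|\tilde\theta_t\|\lesssim1$, and (1) gives the first claim.

Call an exploratory step *active* if
$$\|X_t\|_{W_{t-1}^{-1}}\ge\frac{\beta_t}{2\mu_{t-1}\|\tilde\theta_t\|}.\tag{13}$$
Let $e$ be a lowest unit eigenvector of $W_{t-1}$.

Every LinUCB step is active, by the following argument of Ben Yahmed et al. (2026). The points $\hat\vartheta_{t-1}\pm\beta_te/\sqrt{\mu_{t-1}}$ lie in the ellipsoid, so $\|\tilde\theta_t\|^2\ge\|\hat\vartheta_{t-1}\|^2+\beta_t^2/\mu_{t-1}$. Also $\|\tilde\theta_t\|=X_t^\top\tilde\theta_t\le\|\hat\vartheta_{t-1}\|+\beta_t\|X_t\|_{W_{t-1}^{-1}}$. Together these give (13).

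A LinTS step is active whenever $|e^\top\tilde\theta_t|\ge\beta_t/(2\sqrt{\mu_{t-1}})$. Given $\mathcal F_{t-1}$, this has probability at least $1/2$.

By Lemma 6(b), any $m$ consecutive exploratory steps include at least $m/4-L^2$ active ones. Each active step $u\le t$ has $\|X_u\|^2_{W_{u-1}^{-1}}\gtrsim\mu_t^{-2}$, and by Lemma 5 these terms sum to at most $2dL$. Since $\mu_t\ge1$, this gives $\mu_t\gtrsim\sqrt{f(t)}$.

In private mode, testing $W_t$ on a unit vector orthogonal to $x^*$ gives
$$\mu_t\le1+\sum_{u\in\mathcal T_e,\,u\le t}\|X_u-x^*\|^2\lesssim\sqrt{f(t)}.$$

**Part (b).** Put $\kappa=\mu_T^{-1/2}\ge J^{-1/2}$. We first find $\gtrsim n$ exploratory steps $t\le T$ with
$$t\gtrsim T,\qquad\sqrt{w_t}\gtrsim\kappa/\sqrt J.\tag{14}$$
In shared mode, the active steps in $(T/2,T]$ suffice.

In private mode, let $e$ be a lowest unit eigenvector of $V_T$. By (5) and part (a),
$$|e^\top x^*|\le2\sqrt{J/T}+\|\bar g_T-x^*\|\lesssim n^{-1/4}.$$
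Let $q_i$ be the value of $(e^\top X_t)^2$ at the $i$-th exploratory step. By part (a), there is a power $K_1$ of $L$ such that
$$q_i\le K_1/\sqrt i,\qquad\sum_{i\le n}q_i\ge\mu_T-1\ge\sqrt n/K_1.$$
Indices $i\le n/(64K_1^4)$ contribute at most $\sqrt n/(4K_1)$ to this sum. So do indices with $q_i\le1/(4K_1\sqrt n)$. Every remaining term is at most $8K_1^3/\sqrt n$, so at least $n/(16K_1^4)$ indices remain. They satisfy (14), because $t\ge i^{1/r}$ and $w_t\ge(e^\top X_t)^2/(e^\top V_{t-1}e)\ge q_i/J$.

Now take a step satisfying (14), in either mode. By (5) and part (a), $\|X_t-\bar g_{t-1}\|\lesssim\kappa$. In shared mode this uses the regularity of $T$. With $\Pi=\Pi_{t-1}(KJ)$,
$$\|(I-\Pi)X_t\|_{V_{t-1}^{-1}}\le\frac2{\sqrt{t-1}}+\frac{\|X_t-\bar g_{t-1}\|}{\sqrt{KJ}}.$$
The first term is $o(\sqrt{w_t})$, since $\sqrt{w_t}\gtrsim1/J\ge T^{-j}$ and $j<1/2$. The second is at most $\sqrt{w_t}/4$ when $K$ is a large enough power of $L$. We also take $K$ large enough that $t>T/K$. Therefore $\|\Pi X_t\|_{V_{t-1}^{-1}}\ge\sqrt{w_t}/2$, and regularity gives
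$$\|\Pi X_t\|\ge\sqrt{\lambda_{t-1}w_t}/2\gtrsim\kappa.\qquad∎$$

### C.3 Proof of Lemma 3

Let $e_t$ be a $\mathcal G_t$-measurable maximizer of $e^\top V_{t-1}^{-1}e$ over unit vectors $e\perp X_t$, and let $b_t$ be the maximum. By (1), $(e_t^\top\theta^*)^2\le2\|\theta^*\|\,\mathrm{reg}_t$. So whenever $\sum\omega_t\mathrm{reg}_t<\infty$, the event
$$A=\Big\{\sum_t\omega_t(e_t^\top\theta^*)^2\le M\Big\}$$
occurs for some integer $M$. Fix $M$, and let $\pi_t=\mathbb P(A\mid\mathcal G_t)$.

Given $\mathcal G_t$, the variable $e_t^\top\theta^*$ is Gaussian with variance $b_t$. So it lies in $[-\epsilon\sqrt{b_t},\epsilon\sqrt{b_t}]$ with probability at most $\epsilon$. Taking $\epsilon=\pi_t/2$ gives
$$\mathbb E\big[(e_t^\top\theta^*)^2\mathbb 1_A\mid\mathcal G_t\big]\ge b_t\pi_t^3/8.$$
Hence $\mathbb E\sum\omega_tb_t\pi_t^3\le8M$. The martingale $\pi_t$ converges to $\mathbb P(A\mid\mathcal F_\infty)$, which is positive almost surely on $A$. Thus $\sum\omega_tb_t<\infty$ almost surely on $A$.

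If $\mathcal R(T)=o(T)$, then $V_t/t\to x^*x^{*\top}$. So a lowest unit eigenvector $u_t$ of $V_{t-1}$ satisfies $u_t^\top x^*\to0$. For large $t$ there are two cases.

- If $\|X_t-x^*\|\le1/4$, then $|u_t^\top X_t|\le\|X_t\|/2$. Projecting $u_t$ onto $X_t^\perp$ shows that $b_t\ge3/(4\lambda_{t-1})$.
- Otherwise $1/\lambda_{t-1}\le1\le32\,\mathrm{reg}_t/\|\theta^*\|$.

Summing over both cases proves the lemma. ∎

### C.4 Proof of Lemma 4

In this proof, $C$ may depend on $\theta^*$. Put
$$S_t=1+\sum_{u\le t}\Big(\delta_u^2+\frac{1+\chi_{u-1}}{\lambda_{u-1}}\Big),\qquad q_t=\frac t{\lambda_tS_t}\le1.$$
By (1), $\sum_{u\le t}\|X_u-x^*\|^2\le CS_t$. Testing $V_t$ on a unit vector orthogonal to $x^*$ gives $\lambda_t\le CS_t$. Together with $q_t\le1$, this gives $S_t\ge\sqrt t/C$.

If $\sum\delta_t^2/\sqrt t<\infty$, it follows that
$$\tfrac12\log T-O(1)\le\log S_T\le\sum_{t\le T}\frac{S_t-S_{t-1}}{S_{t-1}}\le O(1)+\sum_{t\le T}\frac{(1+\chi_t)q_t}t.\tag{15}$$

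Applying Lemma 7 to the mean of $X_1,\dots,X_t$ gives $\|x^*\|_{V_t^{-1}}\le t^{-1/2}+\sqrt{CS_t/(t\lambda_t)}$. Also $\|\hat\theta_t-\theta^*\|_{V_t^{-1}}\le\sqrt{\chi_t}/\lambda_t$. Hence
$$H_t\le Cq_t^{-1/2}+\sqrt{\chi_t}.$$

Suppose in addition that $H_t\to\infty$. Then $q_t\mathbb 1\{\chi_t\le M\}\to0$ for every $M$. By (15), for every $M$,
$$U_M:=\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{(1+\chi_t)\mathbb 1\{\chi_t>M\}}t\ge\frac12.$$
All the $\chi_t$ have the same law. Fatou's lemma gives $\mathbb EU_M\le\mathbb E[(1+\chi_1)\mathbb 1\{\chi_1>M\}]$, which tends to zero as $M\to\infty$. By Markov's inequality, the event in question is null. ∎

## Appendix D Auxiliary Lemmas

**Lemma 5** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 10 and 11). *With probability at least $1-\delta$, for all $t\ge0$,*
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sigma\sqrt{\log\det V_t+2\log(1/\delta)}+\|\theta^*\|.$$
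*Moreover, $\sum_{t\le T}w_t\le2\log\det V_T\le2d\log(1+T/d)$.*

The lemma also applies to the private data, by using the covariates $X_t\mathbb 1\{t\in\mathcal T_e\}$. We use it with $\delta=\exp(-L^{3/2})$.

**Lemma 6.** *Each of the following holds w.o.p., simultaneously for sums over all intervals in $[1,T]$.*

*(a) Let $a_t$ be $\mathcal G_t$-measurable and let $B>0$ be deterministic. If $\sum a_t^2\le B$, then $|\sum a_t\eta_t|\le L\sqrt B$.*

*(b) Let $(\mathcal H_t)$ be a filtration, and let $I_t\le O_t$ be indicators, measurable with respect to $\mathcal H_t$ and $\mathcal H_{t-1}$ respectively. If $\mathbb E[I_t\mid\mathcal H_{t-1}]\ge qO_t$ for a constant $q>0$, then $\sum I_t\ge\frac q2\sum O_t-L^2$.*

*Proof.* Apply Markov's inequality to the supermartingales $\exp\sum(\nu a_t\eta_t-\nu^2\sigma^2a_t^2/2)$, with $\nu=\pm L/(\sigma^2\sqrt B)$, and $\exp\sum(qO_t/2-I_t)$. For one interval, the failure probabilities are at most $2e^{-L^2/(2\sigma^2)}$ and $e^{-L^2}$. There are at most $T^2$ intervals. ∎

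The last lemma is the averaged form of the bound that Lee and Oh (2025) use for the optimal arm.

**Lemma 7.** *If $\bar x$ is the mean of $m$ of the arms $X_1,\dots,X_t$, then $\|\bar x\|_{V_t^{-1}}\le m^{-1/2}$.*

*Proof.* By convexity, $V_t\succeq I+m\bar x\bar x^\top$. Hence $\|\bar x\|^2_{V_t^{-1}}\le\|\bar x\|^2/(1+m\|\bar x\|^2)\le1/m$. ∎
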